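# A Criterion for Almost Global Trajectory Tracking in Underactuated Mechanical Systems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welde and Kumar showed that a fully-actuated mechanical system on a homogeneous Riemannian manifold can track any reference of bounded velocity from almost every initial state. We replace full actuation by an exact criterion and remove the assumptions of homogeneity and bounded velocity. Consider a system on a connected, complete Riemannian manifold, with no potential forces or input bounds. Suppose that its actuators generate the tangent bundle under the symmetric product, and that every state can be brought to rest. We prove that each feasible reference is then tracked by a smooth time-varying feedback, at any prescribed rate, from an open set of full measure. If the generated distribution has constant rank, both conditions are necessary for almost global exponential convergence. The first condition implies the second on compact manifolds, and for invariant systems on homogeneous spaces of unimodular groups. In particular, one generically placed reversible thruster suffices for an asymmetric free-flying rigid body. The feedback uses an arbitrarily short preview of the reference. It is not in closed form, and its gains may grow with time.

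## I. Introduction

A motion planner for a robot or spacecraft returns a trajectory consistent with the equations of motion, and a feedback controller must make the system converge to it. This division of labor works best when the controller accepts every such trajectory and nearly every initial state.

For fully-actuated systems, the problem is well studied. Building on the navigation functions of [2], almost global tracking was obtained on Lie groups in [3] (see also [5]), and on compact manifolds in [4], subject to a solvability condition on the input. Welde and Kumar [1, Thm. 1] treat all homogeneous Riemannian manifolds, for references with a lift of bounded body velocity. Their proof assigns the error dynamics by exerting forces in every direction.

For underactuated systems, the general results known to us have weaker conclusions. In [6], equilibria on Lie groups are locally stabilized under a second-order controllability condition. In [7], configuration curves are approximated in open loop over a finite horizon. The controllers of [8], for driftless systems, and of [9], for vehicles with pivoted thrust, handle very general references but leave a small residual error. Moreover, [10] shows that for many systems no single continuous function of time, the state, and the current reference data stabilizes all feasible references. We therefore allow the policy to be designed for the given reference, and ask:

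> *Which actuators allow a mechanical system to track each of its own trajectories from almost every initial state?*

In this work, we answer this question for exponential convergence on complete manifolds, in the absence of potential forces and input bounds (Theorem 1). The necessity part assumes a constant rank, which always holds for invariant systems on homogeneous spaces. If the acting group is unimodular, the criterion reduces to linear algebra (Corollary 1). On compact manifolds, sufficiency extends to potential forces and input bounds, for references of bounded velocity that respect the bound strictly (Corollary 2). We assume neither controllability of the linearization nor small-time local controllability.

The proof draws on several established ideas. The symmetric product condition is that of Lewis and Murray [11]. Passing to a nearby trajectory with controllable linearization is Coron's return method [12] (see also [13]), and feedback that collapses a neighborhood of such a trajectory appears in [14]. Chains of funnels come from [15]. Averaging controllers by densities is due to Rantzer and Ceragioli [16], and it underlies flow matching for control systems [17]. Recurrence is a classical route to controllability [18], applied to reduced mechanical systems in [19].

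## II. Mathematical Background

Throughout, $(Q,\kappa)$ is a connected, complete Riemannian manifold without boundary, of dimension $n\ge1$, with Levi-Civita connection $\nabla$. The zero vector at $q$ is $0_q$. Distances and volumes in $TQ$ refer to the Sasaki metric.

### A. Underactuated Mechanical Systems

**Definition 1.** Given a subbundle $D\subseteq TQ$, the *mechanical system* $(Q,\kappa,D)$ is
$$\nabla_{\dot q}\dot q=\kappa^\sharp(f_q),\qquad \kappa^\sharp(f_q)\in D_q. \tag{1}$$
A smooth reference $q_d:\mathbb R\to Q$ is *feasible* if it solves (1) for some force. The system is *stoppable* if every state can be steered in finite time to some state of zero velocity.

Embed $D$ isometrically in a trivial bundle $Q\times\mathbb R^m$, and let $Y_1,\dots,Y_m$ be the orthogonal projections of the standard basis onto $D$. Then $|\sum u^iY_i|\le|u|$. In terms of the state $x=\dot q\in TQ$, (1) reads
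$$\dot x=Z(x)+\sum_i u^i\,Y_i^{\mathrm v}(x), \tag{2}$$
where $Z$ is the geodesic spray and $Y^{\mathrm v}$ is the vertical lift of $Y$. A feasible reference gives a solution $x_d=\dot q_d$ with the smooth input $u_d^i=\kappa(\kappa^\sharp f_d,Y_i)$, where $f_d$ is its force. Note that $|u_d|=|f_d|$.

An *input* is a piecewise smooth function of time. A *policy* is a smooth map $(t,x)\mapsto u(t,x)$ that is bounded on $I\times TQ$ for every bounded interval $I$. In either case the speed stays bounded in finite time, so completeness gives a global flow of diffeomorphisms $\phi^u_{t,s}$ from time $s$ to time $t$. Solutions depend continuously on the initial state and on the input in $L^1$.

**Definition 2** (see [1]). A policy achieves *almost global asymptotic tracking* if, for each $t_0$, we have $\operatorname{dist}(x(t),x_d(t))\to0$ for a residual, full-measure set of states $x(t_0)$.

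An open set of full measure is dense, and hence residual.

### B. The Symmetric Product

**Definition 3** (see [11]). The *symmetric product* of two vector fields is $\langle X:Y\rangle=\nabla_XY+\nabla_YX$. The distribution $\operatorname{Sym}(D)$ is spanned pointwise by the sections of $D$ and their iterated symmetric products.

Because of the Leibniz rule $\langle hX:Y\rangle=h\langle X:Y\rangle+(Yh)X$, it suffices to use the sections $Y_i$. With $\pi:TQ\to Q$ the projection, a coordinate calculation gives
$$[X^{\mathrm v},Y^{\mathrm v}]=0,\qquad [X^{\mathrm v},[Z,Y^{\mathrm v}]]=\langle X:Y\rangle^{\mathrm v},\qquad d\pi\,[Z,X^{\mathrm v}]=-X. \tag{3}$$
Let $X$ range over the $Y_i$ and their iterated products. By (3), the fields $X^{\mathrm v}$ and $[Z,X^{\mathrm v}]$ lie in the Lie algebra generated by $Z$ and the $Y_i^{\mathrm v}$. If $\operatorname{Sym}(D)=TQ$, they span every tangent space of $TQ$.

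### C. Regular Solutions and Controllability

**Definition 4.** A solution $\gamma$ with smooth input $\bar u$ is *regular* on $[a,b]$ if the vectors
$$d\phi^{\bar u}_{a,t}\big(Y_i^{\mathrm v}(\gamma(t))\big),\qquad a<t<b,\quad 1\le i\le m, \tag{4}$$
span $T_{\gamma(a)}TQ$, that is, if its linearization is controllable.

The time derivative of (4) is $d\phi^{\bar u}_{a,t}[Z,Y_i^{\mathrm v}]$. Thus, when $D=TQ$, every smooth solution is regular. In general we use the following version of a result of [12], [13].

**Lemma 1.** *Assume $\operatorname{Sym}(D)=TQ$. Let $\bar u$ be a smooth input on $[a,b]$, let $y\in TQ$, and let $\delta>0$. There is $w\in C_c^\infty((a,b),\mathbb R^m)$ with $|w|<\delta$ such that the solution with input $\bar u+w$ ending at $y$ is regular. Moreover, every state in some nonempty open set can be steered to $y$ on $[a,b]$ by an input within $\delta$ of $\bar u$.*

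*Proof.* Let $E(w)=\phi^{\bar u+w}_{a,b}(y)$, and let $R(w)$ be the span of (4) along the corresponding solution. The derivative of $E$ at $w$ in the direction $h$ is
$$-\int_a^b\sum_i h^i(t)\,d\phi^{\bar u+w}_{a,t}(Y_i^{\mathrm v})\,dt,$$
so its image is $R(w)$. Choose an admissible $w$ maximizing $r=\dim R(w)$, and directions $h_1,\dots,h_r$ that map to a basis of $R(w)$. Put $w_c=w+\sum c_jh_j$. For $c$ in a small ball, $c\mapsto E(w_c)$ parametrizes an $r$-dimensional submanifold $M$. Its tangent space at $E(w_c)$ lies in $R(w_c)$, and so equals $R(w_c)$ by maximality.

Choose $a'>a$ such that $w$ and all $h_j$ vanish on $[a,a']$, and set
$$\widehat M=\{(t,\phi^{\bar u}_{t,a}(x)):a<t<a',\ x\in M\}.$$
The equality above shows that each $Y_i^{\mathrm v}$ is tangent to $\widehat M$. By construction, so is $\partial_t+Z+\sum\bar u^iY_i^{\mathrm v}$, and hence so is $\partial_t+Z$. Taking brackets, all the fields $X^{\mathrm v}$ and $[Z,X^{\mathrm v}]$ described after (3) are tangent to $\widehat M$. They have no $\partial_t$ component, so $r=2n$. Thus the solution is regular and $M$ is open. ∎

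**Lemma 2.** *If $\operatorname{Sym}(D)=TQ$ and the system is stoppable, then any state can be steered to any other on any time interval of positive length.*

*Proof.* If $q(t)$ solves (1), so does $q(\lambda t)$ for each real $\lambda\neq0$. Write $x\to y$ if $x$ can be steered to $y$ in some time. Taking $\lambda=-1$ shows that $x\to y$ implies $-y\to-x$.

Suppose $x\to y$. Stopping $y$ and $-x$ gives points $q,p$ with $y\to0_q$ and $0_p\to x$. Then $0_p\to0_q$, so $0_q\to0_p$, and therefore $y\to x$. Hence $\to$ is an equivalence relation. By Lemma 1, each class contains a nonempty open set. An input steering a member of the class into that set does the same for nearby states, so the classes are open. Since $TQ$ is connected, there is only one class.

Fix $o\in Q$ and $x\in T_qQ$. By Lemma 1, a nonempty open set of states can be steered to $0_o$ in unit time. Steering $0_q$ into this set shows that a neighborhood of $0_q$ can be steered to $0_o$ in a fixed time $T$. This neighborhood contains $x/\lambda$ for all large $\lambda$, so $x$ can be steered to $0_o$ in time $T/\lambda$. By reversal, any state can be reached from $0_o$ in arbitrarily short time. The remaining time is spent at rest. ∎

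For other sufficient conditions for small-time global controllability, see [23]. We will also use the following result of Lobry and Bonnard.

**Recurrence Theorem** (see [18, Ch. 4]). *Let $X_0,\dots,X_m$ be smooth vector fields on a connected manifold whose Lie algebra spans every tangent space. Suppose that $X_0$ is complete and has a dense set of recurrent points. Then, for each $c>0$, the system $\dot x=X_0+\sum_{i\ge1} u^iX_i$ can be steered between any two states by a piecewise constant input with $|u|<c$.*

## III. A Funnel Along the Reference

Fix $\tau>0$, a continuous function $\varepsilon:[0,\infty)\to(0,\infty)$ tending to zero, and a probability measure $\mu$ on $TQ$ with positive density. For $k\ge0$, set
$$t_k=k\tau/2,\qquad I_k=[t_k,t_{k+1}],\qquad \varepsilon_k=\min_{I_k}\varepsilon.$$

**Definition 5.** A *funnel* for a policy $u_0$ is a sequence of compact sets $K_k\subset TQ$, with nonempty interiors, such that $\phi^{u_0}_{t_{k+1},t_k}(K_k)\subset\operatorname{int}K_{k+1}$.

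Our funnel will approach the reference, but need not contain it. This freedom lets us treat references that are not regular.

### A. Constructing the Funnel

In the next lemma, it is essential that $K$ does not depend on the target $W$.

**Lemma 3.** *Let $\gamma$ be a regular solution on $[a,b]$ with input $\bar u$, and let $\delta>0$. There are a compact neighborhood $K$ of $\gamma(a)$ and an open neighborhood $O$ of $\gamma(b)$ with the following property. For every $y\in O$ and open $W\ni y$, there is $v\in C_c^\infty((a,b)\times TQ,\mathbb R^m)$ with $|v|<\delta$ such that, under $\bar u+v$, all solutions from $K$ stay within $\delta$ of $\gamma$ and end in $W$. If $y=\gamma(b)$, then $v(t,\gamma(t))\equiv0$.*

*Proof.* Let $N=2n$, and let $z\in\mathbb R^N$ be the coordinates of $\phi^{\bar u}_{a,t}(x)$ in a chart centered at $\gamma(a)$. We identify $y$ with its coordinates at time $b$. The solution $\gamma$ becomes $z=0$, and the dynamics become
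$$\dot z=\sum_i v^iG_i(t,z).$$
By regularity and continuity, there are times $a<\theta_1<\dots<\theta_N<b$ and indices $i_j$ such that the vectors $G_{i_j}(\theta_j,0)$ form a basis. After a linear change of chart, this is the standard basis $(e_j)$. Choose $h>0$ so small that the intervals $J_j=[\theta_j,\theta_j+h]\subset(a,b)$ are disjoint and $|G_{i_j}(t,0)-e_j|\le1/(4N)$ on $J_j$.

For $s\in\mathbb R^N$, apply the pulses $v^{i_j}=s_j$ on $J_j$, with all other values of $v$ equal to zero. Let $\zeta(t,s,y)$ be the resulting solution ending at $y$. Then
$$\frac{\partial\zeta}{\partial s_l}(t,s,y)=-\int_{J_l\cap[t,b]}\Lambda(t,t')\,G_{i_l}\big(t',\zeta(t',s,y)\big)\,dt', \tag{5}$$
where the transition matrix $\Lambda$ of the variational equation tends uniformly to the identity as $s\to0$. Choose $0<r<\delta/2$ so small that:

- the integrand in (5) is within $1/(2N)$ of $e_l$ whenever $|s|_\infty<2r$ and $|y|<r$;
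- every solution with $|z(a)|\le r$ and $|v|\le2r$ stays in the chart and within $\delta$ of $\gamma$.

For $t\in[\theta_j,\theta_j+h)$, the point $\zeta(t,s,y)$ depends on $s$ only through $s_j,\dots,s_N$. Consider the map from these variables to the last $N-j+1$ coordinates of $\zeta$. Rescale each $s_l$ by the length of $J_l\cap[t,b]$, which is positive. By (5), the derivative of the rescaled map is within $1/2$ of $-\mathrm{id}$ on a convex box. The map is therefore a diffeomorphism onto an open set, depending smoothly on $t$. For fixed $y$, inverting it gives a smooth function $\sigma_j$ on a relatively open subset of $[\theta_j,\theta_j+h)\times\mathbb R^N$ with
$$|\sigma_j|<2r,\qquad \sigma_j\big(t,\zeta(t,s,y)\big)=s_j. \tag{6}$$

Let $B=[-r,r]^N$. By (5), the map $(s,y)\mapsto(\zeta(a,s,y),y)$ is a local diffeomorphism at the origin. Hence there are neighborhoods $K$ and $O$ of $0$, compact and open respectively and contained in $\{|z|<r\}$, such that $K\subset\zeta(a,B,y)$ for all $y\in O$.

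Now fix $y$ and $W$. Set $\Sigma_j=\zeta(\theta_j,B,y)$ and $\Sigma_{N+1}=\{y\}$, so that $K\subset\Sigma_1$ and $\zeta(\theta_j+h,B,y)=\Sigma_{j+1}$. Starting from $W_{N+1}=W$, we define $v$ on $J_N,\dots,J_1$, in that order.

Given an open set $W_{j+1}\supset\Sigma_{j+1}$, choose $0<h'<h$ with $\zeta(\theta_j+h',B,y)\subset W_{j+1}$. On $[\theta_j,\theta_j+h']$, multiply $\sigma_j$ by a compactly supported cutoff equal to one on the compact set $\{(t,\zeta(t,s,y)):s\in B\}$, and use the result as $v^{i_j}$. By (6), this feedback reproduces the pulses, so it carries $\Sigma_j$ into $W_{j+1}$.

Next, multiply by a cutoff in time that is supported in $(\theta_j,\theta_j+h')$ and equals one outside a set of small measure. By Gronwall's inequality, the compact set $\Sigma_j$ is still carried into $W_{j+1}$. Let $W_j\supset\Sigma_j$ be the preimage of $W_{j+1}$ under this flow, and continue.

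Extended by zero, $v$ is smooth, satisfies $|v|<2r<\delta$, and carries $K\subset W_1$ into $W$. These solutions stay within $\delta$ of $\gamma$ by the choice of $r$. If $y=0$, then (6) with $s=0$ gives $v(t,0)=0$. ∎

**Proposition 1.** *Assume $\operatorname{Sym}(D)=TQ$, and let $q_d$ be feasible. There is a policy $u_0$, equal to $u_d$ for $t\le0$, with a funnel $(K_k)$ such that:*

1. *$|u_0-u_d|<\varepsilon_k$ on $I_k\times TQ$, and solutions starting in $K_k$ at time $t_k$ stay within $\varepsilon_k$ of $x_d$ on $I_k$.*
2. *The construction of $u_0|_{I_k}$ and $K_{k+1}$ uses the reference only up to time $t_{k+2}$.*
3. *If $x_d$ is regular on every $I_k$, then it is a solution under $u_0$, and $x_d(0)\in\operatorname{int}K_0$.*

*Proof.* We choose $w_k,\gamma_k,K_k,O_k$ recursively, where $O_k$ is a neighborhood of $x_d(t_{k+1})$. By Lemma 1, there is an arbitrarily small $w_k$, supported in the interior of $I_k$, such that the solution $\gamma_k$ with input $u_d+w_k$ *ending* at $x_d(t_{k+1})$ is regular. Take it so small that $|w_k|<\varepsilon_k/2$, that $\gamma_k$ is within $\varepsilon_k/2$ of $x_d$, and that $\gamma_k(t_k)\in O_{k-1}$ if $k\ge1$. If $x_d$ is regular on $I_k$, take $w_k=0$. Lemma 3, applied to $\gamma_k$ with $\delta=\varepsilon_k/2$, gives $K_k$ and $O_k$.

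Once $K_{k+1}$ has been chosen, use that lemma with $y=\gamma_{k+1}(t_{k+1})\in O_k$ and $W=\operatorname{int}K_{k+1}$ to obtain $v_k$. Set $u_0=u_d+w_k+v_k$ on $I_k$. This equals $u_d$ near every $t_k$, so it is smooth. The first two claims follow from these choices. In the case of the third, every $\gamma_k$ is a segment of $x_d$, along which $v_k$ vanishes. ∎

### B. Entering the Funnel

We now combine open-loop maneuvers into one smooth policy by averaging with densities, as in [16], [17], while leaving the funnel intact. Let $\mathcal U\subseteq\mathbb R^m$ be convex.

**Lemma 4.** *Let $u_0$ be a $\mathcal U$-valued policy on $[a,b]$ that carries a compact set $K$ into an open set $W$. Suppose that each state in a compact set $C$ can be steered into $W$ on $[a,b]$ by a $\mathcal U$-valued input. For each $\eta>0$, there is a $\mathcal U$-valued policy $u$ with*
$$\operatorname{vol}\{x\in C:\phi^u_{b,a}(x)\notin W\}<\eta \tag{7}$$
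*that equals $u_0$ for $t$ near $a$ and $b$, and near all $u_0$-solutions from $K$.*

*Proof.* Suppose that $\bar u$ steers $x\in C$ into $W$. Let $\psi(t)\in[0,1]$ be smooth, vanish near $a$, $b$, and the break points of $\bar u$, and equal one outside a set of small measure. Then the policy $\psi\bar u+(1-\psi)u_0$ carries a neighborhood of $x$ into $W$. By compactness, there are finitely many such policies $u_1,\dots,u_p$ and nonnegative functions $\rho_j\in C_c^\infty(TQ)$ such that $u_j$ carries $\operatorname{supp}\rho_j$ into $W$ and $\sum_{j\ge1}\rho_j\ge1$ on $C$.

Choose compact sets with $K\subset\operatorname{int}K'$, $K'\subset\operatorname{int}K''$, and $K''\subset\phi^{u_0}_{a,b}(W)$. Let $\beta\ge0$ be smooth, compactly supported in $\phi^{u_0}_{a,b}(W)$, and equal to one on $K''$. Let $\rho_*>0$ be smooth with $\int\rho_*<\eta$. Put $\rho_0=L\beta+\rho_*$, where $L>0$ is chosen below.

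For $0\le j\le p$, let $\rho_j(t,\cdot)$ be the density obtained by transporting $\rho_j$ with the flow of $u_j$. Define
$$\rho=\sum_{j=0}^p\rho_j>0,\qquad \tilde u=\frac1\rho\sum_{j=0}^p\rho_ju_j.$$
This is a $\mathcal U$-valued policy, equal to $u_0$ for $t$ near $a$ and $b$. Write $F_u$ for the right side of (2). Since $F_u$ is affine in $u$, we have $\rho F_{\tilde u}=\sum\rho_jF_{u_j}$. Summing the continuity equations of the $\rho_j$ gives
$$\partial_t\rho+\operatorname{div}(\rho F_{\tilde u})=0,$$
so the flow of $\tilde u$ transports $\rho$. At time $b$, only the transported $\rho_*$ has mass outside $W$. Since $\rho(a,\cdot)\ge1$ on $C$, (7) holds for $\tilde u$, whatever the value of $L$.

For $A\subset TQ$, let $\mathcal T(A)=\{(t,\phi^{u_0}_{t,a}(x)):x\in A,\ t\in[a,b]\}$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $\mathcal T(K')$ and equal to one near $\mathcal T(K)$. Set
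$$u=\chi u_0+(1-\chi)\tilde u.$$
On the compact set $\mathcal T(K'')$, we have $|u-u_0|\le|\tilde u-u_0|=O(1/L)$. So, along a $u$-solution in this set, the point $\phi^{u_0}_{a,t}(x(t))$ moves with speed $O(1/L)$. For large $L$, every $u$-solution that meets $\mathcal T(K')$ therefore remains in $\mathcal T(K'')$ and ends in $W$. Every other $u$-solution is a $\tilde u$-solution. Thus (7) holds for $u$. ∎

**Proposition 2.** *Let $u_0$ be a $\mathcal U$-valued policy with funnel $(K_k)$. Suppose that every state, starting at any time $t_k$, can be steered by a $\mathcal U$-valued input into $\operatorname{int}K_l$ at time $t_l$, for some $l>k$. Then there are a $\mathcal U$-valued policy $u$, equal to $u_0$ for $t\le0$, and indices $0=k_0<k_1<\cdots$ such that:*

1. *For $t\ge t_{k_j}$, we have $u=u_0$ near each $u_0$-solution that starts in $K_{k_j}$ at time $t_{k_j}$.*
2. *For $j\ge1$, the open set $S_j=\phi^u_{0,t_{k_j}}(\operatorname{int}K_{k_j})$ satisfies $\mu(S_j)>1-\varepsilon_j$.*

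*If $l=k+1$ is always possible, then $k_j=j$.*

*Proof.* Suppose that $u$ has been defined up to time $t_{k_j}$, and let $\mu'$ be the image of $\mu$ under its flow from time $0$. Choose a compact set $C$ with $\mu'(C)>1-\varepsilon_{j+1}/2$. Since $\mu'$ is absolutely continuous, there is $\eta>0$ such that sets of volume less than $\eta$ have $\mu'$-measure less than $\varepsilon_{j+1}/2$.

The states that can be steered from time $t_{k_j}$ into $\operatorname{int}K_l$ at time $t_l$ form an open set. These sets increase with $l$, since one may continue with $u_0$, and they cover $TQ$. Let $k_{j+1}$ be the least $l>k_j$ for which this set contains $C$. Extend $u$ to $[t_{k_j},t_{k_{j+1}}]$ by Lemma 4, with $K=K_{k_j}$ and $W=\operatorname{int}K_{k_{j+1}}$.

The pieces agree with $u_0$ near the junction times, so $u$ is smooth. The first claim follows because $u_0$ carries each $K_{k_j}$ into $K_{k_{j+1}}$. The second follows from (7) and the choices of $C$ and $\eta$. ∎

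## IV. Almost Global Asymptotic Tracking

**Theorem 1.** *For a mechanical system $(Q,\kappa,D)$ on a connected, complete Riemannian manifold, consider the following statements.*

**(A)** *$\operatorname{Sym}(D)=TQ$, and the system is stoppable.*

**(B)** *For every feasible reference and every positive continuous function $\varepsilon(t)\to0$, there is a policy such that, for each $t_0$ and for $x(t_0)$ in an open set of full measure,*
$$\operatorname{dist}\big(x(t),x_d(t)\big)<\varepsilon(t),\qquad |u(t,x(t))-u_d(t)|<\varepsilon(t) \tag{8}$$
*for all sufficiently large $t$.*

**(C)** *For some $o\in Q$, there is a smooth feedback $u(t,x)$, not necessarily bounded, under which the solution from almost every $x(0)$ converges exponentially to $0_o$, with constants that may depend on $x(0)$.*

*Then (A) ⇒ (B) ⇒ (C). If $\operatorname{Sym}(D)$ has constant rank, the three statements are equivalent.*

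*Moreover, suppose that (A) holds. Given $\tau>0$ and a law $\mu$ for $x(0)$ with positive density, the policy in (B) can be chosen so that:*

1. *For each $T\ge\tau$, with probability at least $1-\varepsilon(T)$, (8) holds for all $t\ge T$.*
2. *Its construction up to time $t$ uses the reference only up to time $t+\tau$.*
3. *If the reference is regular on every interval, then it is a Lyapunov stable closed-loop solution, and (8) holds for all $t\ge0$ whenever $x(0)$ is near $x_d(0)$.*

**Remark 1** (Full Actuation). If $D=TQ$, then (A) holds and every smooth curve is feasible and regular. With $\varepsilon(t)=e^{-t}$, we obtain almost global asymptotic tracking and local exponential convergence, as in [1, Thm. 1], for every smooth reference on every connected, complete manifold.

*Proof of Theorem 1.* **(A) ⇒ (B).** Take $u_0$ and $(K_k)$ from Proposition 1. By Lemma 2, Proposition 2 applies with $\mathcal U=\mathbb R^m$ and $k_j=j$. A solution from $S_k$ follows $u_0$ through the funnel from time $t_k$ on, so it satisfies (8) for all $t\ge t_k$. Since $\varepsilon_k\to0$, the open set $\bigcup_kS_k$ has full measure. So does its image under the diffeomorphism $\phi^u_{t_0,0}$. This proves (B).

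If $T\in I_k$ with $k\ge1$, then $\mu(S_k)>1-\varepsilon_k\ge1-\varepsilon(T)$, which is the first additional claim. The policy on $I_k$ is built from its earlier values, $u_0|_{I_k}$, $K_k$, and $K_{k+1}$. These use the reference only up to $t_{k+2}=t_k+\tau$, which gives the second. In the regular case, $x_d$ is a closed-loop solution, and (8) holds for all $t\ge0$ from the neighborhood $K_0$ of $x_d(0)$. Together with continuous dependence on finite intervals, this gives Lyapunov stability.

**(B) ⇒ (C).** Take a constant reference and $\varepsilon(t)=e^{-t}$.

**(C) ⇒ (A).** Assume that $S=\operatorname{Sym}(D)$ has constant rank. Then $S$ is a subbundle, locally framed by iterated symmetric products. By the Leibniz rule, its sections are closed under the symmetric product. Near $o$, choose an orthonormal frame $X_1,\dots,X_n$ whose first $d$ members span $D$ and whose first $s$ members span $S$. There, (1) is equivalent to
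$$\dot q=\sum_i\xi^iX_i,\qquad \dot\xi^l=-\tfrac12\sum_{i,j}\xi^i\xi^j\,\kappa\big(\langle X_i:X_j\rangle,X_l\big)\quad(l>d). \tag{9}$$
Fix a solution that converges to $0_o$ with exponential rate $\lambda>0$. In a chart centered at $o$, it satisfies $|q(t)|+|\xi(t)|=O(e^{-\lambda t})$.

We first show that $S=TQ$. For $l>s$, the terms of (9) with $i,j\le s$ vanish. Hence $\nu=(\xi^l)_{l>s}$ satisfies $|\dot\nu|\le c|\xi||\nu|$ for a constant $c$. For large $t$ and $T>t$, it follows that
$$|\nu(t)|\le|\nu(T)|\exp\Big(c\int_t^\infty|\xi|\Big).$$
Letting $T\to\infty$ gives $\nu(t)=0$. Thus almost every solution lies in $S$ at some integer time. The closed-loop flow maps are diffeomorphisms between open sets, so $S$ cannot be a null subset of $TQ$. Therefore $S=TQ$.

We next show that the system is stoppable. Split $\xi=(\alpha,\beta)$, where $\alpha\in\mathbb R^d$, and put $y=(q,\beta)$. Then (9) reads $\dot y=H(y,\alpha)$, and $\alpha(t)$ may be prescribed freely. The matrix $\partial_yH(0,0)$ has square zero, so in a suitable norm its operator norm is less than $\lambda/2$. Choose $r>0$ such that $H$ is $(\lambda/2)$-Lipschitz in $y$ for $|y|,|\alpha|\le2r$. Choose $t_*\ge0$ such that the fixed solution has $|y|,|\alpha|\le r$ for $t\ge t_*$.

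Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=1$ on $(-\infty,-1]$ and $\psi(0)=0$. For $T>t_*+1$, solve backward
$$\dot y_T=H\big(y_T,\psi(t-T)\alpha(t)\big),\qquad y_T(T)=0.$$
The terminal condition and the change in $\alpha$, which is confined to $[T-1,T]$, are perturbations of size $O(e^{-\lambda T})$. As long as $|y_T|\le2r$, Gronwall's inequality gives
$$|y_T(t)-y(t)|\le c'e^{-\lambda T}e^{\lambda(T-t)/2}\le c'e^{-\lambda T/2},\qquad t_*\le t\le T,$$
with $c'$ independent of $T$. For large $T$ the right side is less than $r$, so the estimate holds on all of $[t_*,T]$.

The resulting solutions of (1) end at $0_o$, and their states at time $t_*$ tend to $x(t_*)$. Pulling them back by the open-loop input of the fixed solution on $[0,t_*]$ shows that $x(0)$ is a limit of states that can be stopped. Such states are therefore dense. By Lemma 1 and time reversal, a nonempty open set is reachable from every state. Hence every state can be stopped. ∎

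**Remark 2** (Keeping a Local Controller). Suppose that (A) holds and that a smooth feedback already attracts a neighborhood of $x_d(0)$ to the reference. Take strictly increasing closed balls about $x_d(0)$, all inside one compact subset of that neighborhood. Their images under the flow form a funnel, and a cutoff away from it makes the feedback a policy. Proposition 2 then makes this controller almost global without changing it near the reference.

## V. Specialization to Homogeneous Spaces and Compact Manifolds

Let a connected Lie group $G$ act on $Q$ through $\Phi$, effectively and transitively, by isometries preserving $D$. Such a manifold is complete. Fix an origin and a reductive decomposition $\mathfrak g=\mathfrak f\oplus\mathfrak q$, which exists by [20]. Identify $\mathfrak q$ with the tangent space at the origin, and let $\mathfrak d\subseteq\mathfrak q$ be the fiber of $D$. Define a symmetric bilinear map $U:\mathfrak q\times\mathfrak q\to\mathfrak q$ by
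$$2\kappa\big(U(\xi,\eta),\zeta\big)=\kappa\big([\zeta,\xi]_{\mathfrak q},\eta\big)+\kappa\big(\xi,[\zeta,\eta]_{\mathfrak q}\big). \tag{10}$$
If $g(t)$ is a horizontal lift of $q(t)$, with body velocity $\xi(t)\in\mathfrak q$, then Nomizu's formula [21, Ch. X, Thm. 3.3] gives, for any curve $\eta(t)$ in $\mathfrak q$,
$$\nabla_{\dot q}\big(d\Phi_g\,\eta\big)=d\Phi_g\big(\dot\eta+\tfrac12[\xi,\eta]_{\mathfrak q}+U(\xi,\eta)\big). \tag{11}$$
Let $\mathfrak s$ be the smallest subspace of $\mathfrak q$ that contains $\mathfrak d$ and is closed under $U$.

**Corollary 1** (Homogeneous Spaces). *Suppose that $G$ is unimodular (for example, compact, nilpotent, semisimple, or $SE(k)$). Then every feasible reference can be tracked almost globally, with exponential convergence, by smooth feedback if and only if $\mathfrak s=\mathfrak q$. In that case, (B) and the additional claims of Theorem 1 hold.*

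*Proof.* Let $X,Y$ be sections of an invariant subbundle with fiber $\mathfrak e\subseteq\mathfrak q$. By (11), we have $\langle X:Y\rangle\equiv2U(X,Y)$ modulo $\mathfrak e$ at the origin. Since $U$ is equivariant under the stabilizer, these sections and their products span the invariant subbundle with fiber $\mathfrak e+\operatorname{span}U(\mathfrak e,\mathfrak e)$. Iterating and using the Leibniz rule, $\operatorname{Sym}(D)$ is the invariant subbundle with fiber $\mathfrak s$. In particular, it has constant rank.

By Theorem 1, it remains to prove stoppability when $\mathfrak s=\mathfrak q$. By (11), the body velocity obeys
$$\dot\xi=-U(\xi,\xi)+w,\qquad w\in\mathfrak d, \tag{12}$$
and every solution of (12) reconstructs to a solution of (1). By (10), the drift preserves $|\xi|$. For an orthonormal basis $(e_i)$ of $\mathfrak q$, its divergence is
$$-2\sum_i\kappa\big(U(\xi,e_i),e_i\big)=\sum_i\kappa\big([\xi,e_i]_{\mathfrak q},e_i\big)=\operatorname{tr}\operatorname{ad}_\xi=0,$$
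where we used $[\xi,\mathfrak f]\subseteq\mathfrak q$ and unimodularity. By Poincaré's theorem, its recurrent points are dense.

Bracketing the drift with two constant fields $b,b'$ gives the constant field $-2U(b,b')$. Hence the Lie algebra of (12) contains every constant field in $\mathfrak s=\mathfrak q$. The Recurrence Theorem now steers any $\xi$ to zero. ∎

**Corollary 2** (Compact Manifolds). *Let $Q$ be compact and $\operatorname{Sym}(D)=TQ$. Then (A) holds. Moreover, for a smooth potential $V$ and a bound $c>0$, consider*
$$\nabla_{\dot q}\dot q=-\operatorname{grad}V+\kappa^\sharp(f_q),\qquad\kappa^\sharp(f_q)\in D_q,\qquad|f_q|<c. \tag{13}$$
*For every smooth solution $q_d:\mathbb R\to Q$ of (13) with bounded velocity, the conclusion of (B) holds with a policy satisfying $|u|<c$ everywhere.*

*Proof.* Replacing $Z$ by $Z-(\operatorname{grad}V)^{\mathrm v}$ preserves (3), completeness, and time reversibility. Thus Lemmas 1, 3, and 4 and both propositions remain valid. The drift preserves Liouville volume and the compact sublevel sets of the energy, so its recurrent points are dense. By the Recurrence Theorem, (13) is controllable. Taking $V=0$ gives (A).

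For the second claim, decrease $\varepsilon$ so that $\varepsilon(t)\le c-|u_d(t)|$. Proposition 1 then gives a policy with values in $\mathcal U=\{|u|<c\}$ and a funnel $(K_k)$. Let $y$ be an accumulation point of $x_d(t_k)$, and let $o$ minimize $V$, so that $0_o$ is an equilibrium.

By Lemma 1 and controllability, a neighborhood of $-y$ can be steered to $0_o$ in a fixed time by $\mathcal U$-valued inputs. By reversal, every state in a neighborhood of $y$ is reachable from $0_o$ in that time. This neighborhood meets $\operatorname{int}K_l$ for infinitely many $l$. So any state can be steered to $0_o$, held there, and then steered into some $\operatorname{int}K_l$ at time $t_l$. Proposition 2 applies, and we conclude as in Theorem 1. ∎

## VI. Applications of the Method

By polarization, a subspace is closed under $U$ exactly when the drift of (12) is tangent to it.

**Example 1** (A Satellite with One Torque). Consider a rigid body on $SO(3)$ with inertia $\mathbb J=\operatorname{diag}(J_1,J_2,J_3)$, where $J_1<J_2<J_3$. With a single torque $u\,\mathbb Jb$, (12) reads
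$$\dot\omega=P(\omega)+ub,\qquad P(\omega)=(a_1\omega_2\omega_3,\ a_2\omega_3\omega_1,\ a_3\omega_1\omega_2),$$
where $a_1=(J_2-J_3)/J_1$, and cyclically. Thus $a_1,a_3<0<a_2$.

By conservation of energy, an invariant line consists of equilibria, so it is a principal axis. A plane $p\cdot\omega=0$ is invariant exactly when $p\cdot P(\omega)=(p\cdot\omega)(\ell\cdot\omega)$ for some $\ell$. Comparing coefficients gives $p_i\ell_i=0$ for each $i$, and $p_1a_1=p_2\ell_3+p_3\ell_2$ with its cyclic versions. It follows that exactly two components $p_i,p_j$ are nonzero and that $a_ip_i^2=a_jp_j^2$. The signs force $\{i,j\}=\{1,3\}$, which gives two invariant planes.

By Corollary 1, every feasible attitude trajectory can be tracked almost globally with exponential convergence if and only if
$$b\ \text{lies on no principal axis}\qquad\text{and}\qquad a_3b_1^2\ne a_1b_3^2. \tag{14}$$
Open-loop controllability of this system is classical [22].

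**Example 2** (A Free-Flying Robot with One Thruster). Let the same body, with unit mass, move on $SE(3)$. It is driven by one reversible, body-fixed force $uF$ applied at the point $r$. The body-frame velocities obey
$$\dot\omega=P(\omega)+ub,\qquad\dot v=v\times\omega+uF,\qquad\mathbb Jb=r\times F.$$
Assume (14), so that in particular $F\ne0$. By Example 1, $\mathfrak s$ projects onto the space of all $\omega$. The kernel of this projection is closed under $v\mapsto v\times\omega$ for every $\omega$, so it is either $0$ or $\mathbb R^3$.

Suppose that it is $0$. Then $\mathfrak s$ is a graph $v=A\omega$ with $AP(\omega)=A\omega\times\omega$. Taking $\omega=e_i$ shows that $A=\operatorname{diag}(\lambda_iJ_i)$ for some numbers $\lambda_i$. The identity then becomes
$$J_j(\lambda_i-\lambda_j)=J_k(\lambda_i-\lambda_k),\qquad\{i,j,k\}=\{1,2,3\}.$$
Taking $\lambda_i$ to be the median shows that the three numbers are equal. Since $(b,F)\in\mathfrak s$, we get $F=\lambda_1\,r\times F$, which is impossible for $F\neq0$.

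Hence $\mathfrak s=\mathfrak{se}(3)$, and one actuator suffices to track every feasible motion almost globally in all six degrees of freedom. The free-flying example in [1] requires arbitrary wrenches.

**Example 3** (The Hyperbolic Plane). Unimodularity cannot be omitted from Corollary 1. Consider the two-dimensional group whose Lie algebra has an orthonormal basis with $[e_1,e_2]=e_2$, and let $\mathfrak d=\mathbb Re_2$. Then (12) reads
$$\dot\xi_1=-\xi_2^2,\qquad\dot\xi_2=\xi_1\xi_2+u.$$
Here $\mathfrak s=\mathfrak q$, but no solution with $\xi_1(0)<0$ can approach rest.

## VII. Discussion

The generality of Theorem 1 has a cost. The controller of [1] is explicit, needs no preview, and has autonomous error dynamics. Ours comes from a recursive construction with compactness arguments. We obtain no bound on its derivatives that is uniform in time, and the stability in Theorem 1 need not be uniform in the initial time. By (8), however, the applied force converges to the reference force along almost every solution. Since the policy is designed for the given reference, there is no conflict with [10].

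For references that are not regular, we prove convergence in the sense of Definition 2 but not stability. Some loss here is unavoidable. If $D\ne TQ$, then (9) shows that the linearization at rest conserves the unactuated velocity components. No smooth feedback can therefore make a rest state exponentially *stable*, although under (A) almost every solution can be made to converge to it at any prescribed rate.

We have not determined when the gains can be kept uniformly bounded, or what replaces (A) for systems with potential forces on noncompact manifolds.

## VIII. Conclusion

On a connected, complete Riemannian manifold, without potential forces or input bounds, every feasible trajectory can be tracked almost globally at any prescribed rate once the actuators generate the tangent bundle under the symmetric product and the system can be stopped. When the generated distribution has constant rank, these conditions are already necessary for almost global exponential convergence to a single rest state. For invariant systems on homogeneous spaces of unimodular groups, they reduce to a rank test in one tangent space.

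## References

[1] J. Welde and V. Kumar, "Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds," *IEEE Control Syst. Lett.*, 2024; arXiv:2403.04900.

[2] D. E. Koditschek, "The application of total energy as a Lyapunov function for mechanical control systems," *Contemp. Math.*, vol. 97, 1989.

[3] D. H. S. Maithripala, J. M. Berg, and W. P. Dayawansa, "Almost-global tracking of simple mechanical systems on a general class of Lie groups," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[4] A. Nayak and R. N. Banavar, "On almost-global tracking for a certain class of simple mechanical systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] M. Hampsey, P. van Goor, R. Banavar, and R. Mahony, "Equivariant tracking control for fully actuated mechanical systems on matrix Lie groups," arXiv:2511.18800, 2025.

[6] F. Bullo, N. E. Leonard, and A. D. Lewis, "Controllability and motion algorithms for underactuated Lagrangian systems on Lie groups," *IEEE Trans. Autom. Control*, vol. 45, 2000.

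[7] M. Barbero-Liñán and M. Sigalotti, "High-order sufficient conditions for configuration tracking of affine connection control systems," *Syst. Control Lett.*, vol. 59, 2010.

[8] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: the transverse function approach," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[9] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking with pivoted unidirectional actuation," arXiv:2604.05979, 2026.

[10] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Math. Control Signals Syst.*, vol. 16, 2004.

[11] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[12] J.-M. Coron, "Linearized control systems and applications to smooth stabilization," *SIAM J. Control Optim.*, vol. 32, 1994.

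[13] E. D. Sontag, "Universal nonsingular controls," *Syst. Control Lett.*, vol. 19, 1992.

[14] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

[15] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, vol. 18, 1999.

[16] A. Rantzer and F. Ceragioli, "Smooth blending of nonlinear controllers using density functions," *Proc. European Control Conf.*, 2001.

[17] K. Elamvazhuthi, "Flow matching for measure transport and feedback control of control-affine systems," arXiv:2510.02706, 2025.

[18] V. Jurdjevic, *Geometric Control Theory*. Cambridge Univ. Press, 1997.

[19] V. Manikonda and P. S. Krishnaprasad, "Controllability of a class of underactuated mechanical systems with symmetry," *Automatica*, vol. 38, 2002.

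[20] O. Kowalski and J. Szenthe, "On the existence of homogeneous geodesics in homogeneous Riemannian manifolds," *Geom. Dedicata*, vol. 81, 2000.

[21] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry*, vol. II. Interscience, 1969.

[22] P. E. Crouch, "Spacecraft attitude control and stabilization: applications of geometric control theory to rigid body models," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[23] K. Beauchard and E. Pozzoli, "Small-time controllability of affine systems and quadratic Lie brackets," arXiv:2611.02293, 2026.
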